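# How Accurately Can ResNet Learn? A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why can a three-layer ResNet learn $\mathcal F+\alpha\mathcal G(\mathcal F)$ without paying for the complexity of the composition? The main theorem of Allen-Zhu and Li (2019) asserts that SGD does so, over any input distribution, to risk $\widetilde O(\alpha^4)$.

We give a short analysis based on one Taylor series, one coupling lemma and one potential function. It does not prove their statement verbatim, because that statement is false. It gives risk $\widetilde O(\alpha^3)$ for their algorithm. It gives the full $\widetilde O(\alpha^4)$, with the same network and learning rates, if the first layer receives its gradient only through the skip connection. In both cases the sample complexity for risk $\delta$ improves from $\delta^{-2}$ to $\delta^{-1}$.

We then show that the correction is necessary. On a noiseless linear target, their guarantee fails for every $\delta\in[\alpha^4,\alpha^{3+\gamma}]$, for any fixed $\gamma>0$. The separation from kernel methods survives.

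## 1 Introduction

Sufficiently wide networks often behave like kernel methods [4, 10]. Allen-Zhu and Li [1] observed that a residual link lets a network do better: one block learns a base signal, and the next block uses that signal as its input. Their Theorem 1 makes this quantitative without distributional assumptions.

Their proof constructs finite-width weights from truncated Hermite expansions, and then controls the network on a whole ball of weight matrices through a seven-part coupling lemma. We know of no other proof of the theorem. Later results on hierarchical learning, such as [2, 8], concern different networks or algorithms. This leads us to ask:

*How much of this machinery is needed, and what accuracy does SGD really reach?*

Little of it is needed. Each block stays close to a kernel expansion whose coefficients are the errors sent back to that block. These expansions can be compared directly with $\mathcal F$ and $\alpha\mathcal G$, so no weights have to be constructed.

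The shorter argument also exposes a gap. Lemma C.1(f) of [1] bounds the operator norm of a matrix in the Jacobian of the second block, but its proof bounds that matrix only on the one vector that determines the activation pattern. The correct bound changes the final exponent from 4 to 3.

**Roadmap.** Sections 2 and 3 summarize the results, and Sections 4 and 5 fix the setting. Sections 6 and 7 give the formal statements and outline the proofs. Appendices A–C contain the entire proof of the learning theorem. Appendix D is needed only for the counterexample.

## 2 Positive Result: Learning with Three-Layer ResNet

The learner is $\mathsf{out}(x)=f(x)+g(f(x))$, where $f$ and $g$ are two-layer ReLU networks trained simultaneously. *Vanilla SGD* is the algorithm of [1]. *Detached SGD* treats the input of $g$ as a constant when it differentiates. Let $C_{\mathcal F},C_{\mathcal G}$ be the separate complexities of $\mathcal F,\mathcal G$.

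**Theorem 1** (sketched). *Over any input distribution, risk $O(\delta)$ is reached in polynomial time from $\widetilde O(C_{\mathcal F}^2/\delta)$ samples*

- *by vanilla SGD, if $\delta\ge\mathsf{OPT}+\widetilde\Theta((\alpha C_{\mathcal G})^3)$;*
- *by detached SGD, if $\delta\ge\mathsf{OPT}+\widetilde\Theta((\alpha C_{\mathcal G})^4)$.*

### 2.1 Contributions and Earlier Work

**What is borrowed.** The weighted distance potential comes from [1], as does the key observation that a small output error forces $f\approx\mathcal F$. Bounding kernel norms by the arcsine series is due to Arora et al. [4]. Counting sign changes is standard, see [3]. Comparisons of a two-layer network with kernel SGD appear in [6, 12], and our last step is an online-to-batch conversion [7]. Bietti and Mairal [5] showed that a small tangent-kernel norm does not bound the Lipschitz constant, which is the phenomenon behind the gap.

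**What is new.** Our coupling lemma holds for arbitrary adaptive updates, so it applies unchanged to both blocks. It lets the potential live in function space. This removes the Hermite expansions, the indicator-to-function lemma and the existential construction of [1]. We also determine the correct exponent.

## 3 Negative Results

### 3.1 Limitation of Vanilla SGD

**Theorem 2** (sketched). *Fix $\gamma\in(0,1]$. For small $\alpha$ and every $\delta\in[\alpha^4,\alpha^{3+\gamma}]$, there is a noiseless instance of constant complexity on which vanilla SGD, with the parameters prescribed in [1], does not reach average risk $\widetilde O(\delta)$.*

The instance lies in Concept 2, which [1, Theorem 1] covers. We claim no lower bound for other training schedules, or for Concept 1 alone.

### 3.2 Limitation of Kernel Methods

The lower bounds of [1] are unaffected, and short proofs of them are already known [9, 11]. For constant $k\ge2$, they give parity targets with $C_{\mathcal F}=O(\sqrt d)$ and $C_{\mathcal G}=O(1)$ on which kernel methods need $\Omega(d^k)$ samples to reach risk $\alpha^2/16$. By Theorem 1, vanilla SGD reaches risk $\widetilde O(\alpha^3)$ on these targets from $\widetilde O(d/\alpha^3)$ samples.

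## 4 Notations

Unmarked norms are Euclidean or spectral. We write $\hat x=(x,1)$, $\sigma$ for ReLU, and $D(\mathbf U,u)=\mathrm{diag}(\mathbb 1_{\mathbf Uu\ge0})$. The symbols $\lesssim$, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log m$, where $m$ is the width. "W.h.p." means with probability $1-e^{-\Omega(\log^2m)}$.

For a standard Gaussian vector $\omega$, let
$$P(u,u')=\Pr[\langle\omega,u\rangle\ge0,\ \langle\omega,u'\rangle\ge0]=\frac14+\frac1{2\pi}\arcsin\frac{\langle u,u'\rangle}{\|u\|\|u'\|},\qquad K(u,u')=\langle u,u'\rangle P(u,u').$$
Let $\|h\|_K$ be the reproducing kernel Hilbert space (RKHS) norm for the kernel $K(\hat x,\hat x')$, with squares summed over output coordinates. Then $\|h(x)\|\le\|h\|_K\|\hat x\|/\sqrt2$.

**Function complexity.** As in [1], a function $\phi(z)=\sum_ic_iz^i$ has complexity $\mathfrak C_{\mathfrak s}(\phi)=C^*\sum_i(i+1)|c_i|$, where $C^*$ is a large constant.

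## 5 Concept Class

The target is $\mathcal H=\mathcal F+\alpha\mathcal G(\mathcal F)$, where $\mathcal F:\mathbb R^d\to\mathbb R^k$ and $\mathcal G:\mathbb R^k\to\mathbb R^k$. Each coordinate of $\mathcal F$ is a sum of $p_{\mathcal F}$ terms, and each coordinate of $\mathcal G$ is a sum of $p_{\mathcal G}$ terms, with coefficients in $[-1,1]$. There are two versions in [1].

**Concept 1.** The terms have the form $\phi(\langle w,x\rangle)$ with $\|w\|=1/\sqrt2$, and $\|x\|=\|\mathcal F(x)\|=1$ on the data.

**Concept 2.** The terms have the form $\phi(\langle w_1,\hat x\rangle/\|\hat x\|)\langle w_2,\hat x\rangle$ with unit vectors $w_1,w_2$, where $\phi$ has only constant and odd Taylor terms.

Let $\mathfrak C_{\mathfrak s}(\mathcal F)$ and $\mathfrak C_{\mathfrak s}(\mathcal G)$ be the largest complexities of the functions $\phi$ involved. The data distribution $\mathcal D$ satisfies $\|x\|\le1$ and $\frac12\mathbb E\|\mathcal H(x)-y\|^2\le\mathsf{OPT}$. Put $b=1+\sup\|\mathcal F(x)\|$, with the supremum over the data.

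## 6 Overview of Theorem 1

The network at step $t$ is
$$f_t(x)=\mathbf A\sigma(\mathbf W_t\hat x),\qquad g_t(z)=\mathbf A\sigma(\mathbf V_t\hat z),\qquad\mathsf{out}_t=f_t+g_t\circ f_t.$$
The entries of $\mathbf A\in\mathbb R^{k\times m}$, $\mathbf W_0$ and $\mathbf V_0$ are independent centered Gaussians with variances $1/m$, $\sigma_w^2$ and $\sigma_v^2/m$.

**Algorithm 1.** For $t=0,\dots,T-1$, draw $(x_t,y_t)\sim\mathcal D$, set $z_t=f_t(x_t)$ and $e_t=\mathsf{out}_t(x_t)-y_t$, and update
$$\mathbf W_{t+1}=\mathbf W_t-\eta_wD(\mathbf W_t,\hat x_t)\mathbf A^\top(I+J_t)^\top e_t\hat x_t^\top,\qquad\mathbf V_{t+1}=\mathbf V_t-\eta_vD(\mathbf V_t,\hat z_t)\mathbf A^\top e_t\hat z_t^\top.$$
In vanilla SGD, $J_t$ is the Jacobian of $g_t$ at $z_t$, namely the first $k$ columns of $\mathbf AD(\mathbf V_t,\hat z_t)\mathbf V_t$. In detached SGD, $J_t=0$.

| | First block | Second block |
|---|---|---|
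| Complexity | $\tau_w\ge\max\{1,\sqrt k\,p_{\mathcal F}\mathfrak C_{\mathfrak s}(\mathcal F)\}$ | $\alpha\sqrt k\,p_{\mathcal G}\mathfrak C_{\mathfrak s}(\mathcal G)\le\tau_v\le1/\Lambda$ |
| Initialization | $\sigma_w\in[m^{-0.49},m^{-0.01}]$ | $\sigma_v\in[1,m^{3/8}]$ |
| Learning rate | $\eta_w\le1/\Lambda$ | $\eta_v=\eta_w\tau_v^2/\tau_w^2$ |

*Table 1: Parameters. Here $\Lambda$ is a sufficiently large fixed power of $\log m$.*

**Theorem 1.** *Assume Concept 1 or 2 and the parameters of Table 1. Let $q=3$ for vanilla SGD and $q=4$ for detached SGD. Suppose that*
$$\mathsf{OPT}+\Lambda\big(\tau_v^q+\tau_v^{8/3}\sigma_v^{-2/3}\big)b^2\le\delta\le b^2\tag{6.1}$$
*and $m\ge\mathsf{poly}(k,\tau_w,\tau_v^{-1},\eta_w^{-1})$. Let $T=\lceil\tau_w^2/(\eta_w\delta)\rceil$. With probability at least $0.99$,*
$$\frac1T\sum_{t<T}\mathbb E_x\|\mathsf{out}_t(x)-\mathcal H(x)\|^2=O(\delta).$$
*If $\|y-\mathcal H(x)\|=O(\tau_w)$ almost surely, this holds w.h.p.*

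For $\delta\le1$, the schedule of [1] is the case $\tau_w=\widetilde\Theta(kp_{\mathcal F}\mathfrak C_{\mathfrak s}(\mathcal F))$, $\tau_v=\widetilde\Theta(\alpha kp_{\mathcal G}\mathfrak C_{\mathfrak s}(\mathcal G))$ and $\eta_w=\widetilde\Theta(\delta)$. Taking $\eta_w=1/\Lambda$ instead gives $T=\widetilde O(\tau_w^2/\delta)$. For $\delta>b^2$, the zero function already has risk $O(\delta)$.

*Remark* 6.1. The proof in [1] uses three conditions that its statement omits.

- It uses bounded inputs (Claim C.5 there), as we do.
- It uses $\sigma_v\ge\tau_v^{-2}$ (Claim C.6 there). Under this condition the $\sigma_v$ term in (6.1) is at most $\tau_v^4$ and can be dropped.
- Its martingale step needs a tail bound on the labels. We need one only for the w.h.p. conclusion.

### 6.1 Proof Overview

From the actual run of the algorithm, define the *shadows*
$$\bar f_t(x)=-\eta_w\sum_{s<t}K(\hat x,\hat x_s)(I+J_s)^\top e_s,\qquad\bar g_t(z)=-\eta_v\sum_{s<t}K(\hat z,\hat z_s)e_s.$$
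First, the targets have small kernel norm (Lemma A.1). Second, each block is close to its shadow (Lemma C.1). Third, the potential
$$\Psi_t=\|\bar f_t-\mathcal F\|_K^2/\tau_w^2+\|\bar g_t-\alpha\mathcal G\|_K^2/\tau_v^2$$
decreases as it would for linear regression, up to two error terms (Lemma C.2).

Both error terms come from $\Delta=f_t(x_t)-\mathcal F(x_t)$, which has size about $\tau_v$. The change in the input of $\alpha\mathcal G$ costs $\tau_v^2$, and the term $J_t\Delta$ costs $\tau_v^3/\sqrt\delta$. They are below $\sqrt\delta$ when $\delta\gg\tau_v^4$ and $\delta\gg\tau_v^3$, respectively. Detached SGD has only the first term.

## 7 Overview of Theorem 2

Take $k=1$, $\mathcal G(z)=z$ and $\mathcal F(x)=(x_1+x_2+x_3)/(1+\alpha)$. This is an instance of Concept 2 with constant complexities. The labels are exactly $\mathcal H(x)=x_1+x_2+x_3$. Put
$$\rho=\alpha^{\gamma/30},\quad n=\lceil60/\gamma\rceil,\quad w=\frac{\delta}{\alpha^2\rho^8},\quad\lambda=\rho\sqrt\delta,\quad p=\frac\delta{\rho^3},\quad d=\lceil\alpha^{-30}\rceil.$$
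Let $\chi(v)=(1-v^2)(1-5v^2)$. It vanishes at $\pm1$ and is orthogonal to affine functions on $[-1,1]$. Draw $v$ uniformly from $[-1,1]$, and choose $a\in\mathbb R^3$ from one of these clusters:

- *main cluster* $i\in\{0,\dots,n\}$, with probability $\frac{1-p}{n+1}$: $\ a=(i\rho+wv,\ \alpha\rho\mathbb 1_{i=0},\ \lambda\chi(v))$;
- the *rare cluster*, with probability $p$: $\ a=(wv,\rho,0)$.

The input is $x=(a,\sqrt{1-\|a\|^2}\,\zeta)$, where the *tag* $\zeta$ is a uniformly random standard basis vector of $\mathbb R^{d-3}$.

**Theorem 2.** *Fix $\gamma\in(0,1]$, $c>0$ and any sufficiently large constant $C$. Let $\delta\in[\alpha^4,\alpha^{3+\gamma}]$, $m=\lceil\alpha^{-C}\rceil$, $\sigma_w=m^{-1/4}$ and $\sigma_v=m^{1/100}$. Run vanilla SGD on this instance with any*
$$T=\widetilde\Theta(\delta^{-2}),\qquad\eta_w=\widetilde\Theta(\delta),\qquad\eta_v=\widetilde\Theta(\alpha^2\delta).$$
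*With probability $1-o(1)$ as $\alpha\to0$,*
$$\frac1T\sum_{t<T}\mathbb E_x|\mathsf{out}_t(x)-\mathcal H(x)|^2>\delta\log^cm.$$

For $\delta\ge\alpha^4\mathsf{polylog}(m)$, these parameters satisfy all hypotheses of [1, Theorem 1], including those in Remark 6.1.

**Proof Overview.** The loss quickly falls to $\widetilde O(\delta/\rho)$, before $f$ has learned the coefficient of $x_2$. Fitting the rare cluster requires that coefficient. Learning it forces the image under $f$ of some main cluster to move by about $\alpha\rho$.

The block $g$ has time to fit the pattern $\lambda\chi$ at only a few places along the way. Everywhere else the unfitted pattern keeps the gradient large, so moving the cluster would use up more loss than remains.

# Appendix: Complete Proofs

## A Complexity and Kernel Norm

**Lemma A.1.** *We may assume that $\|\mathcal F\|_K\le\tau_w$, that $\|\alpha\mathcal G\|_K\le\tau_v$, and that $\alpha\mathcal G$ is $\tau_v$-Lipschitz. In particular $b\le2\tau_w$.*

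*Proof.* Write $\frac14+\frac1{2\pi}\arcsin z=\sum_i\beta_iz^i$, where $i$ ranges over zero and the odd integers. Since $\binom{2j}j\ge4^j/(2j+1)$, we have $\beta_i\ge1/(2\pi(i+1)^2)$.

With $\bar u=u/\|u\|$, a feature map for $K$ is $\Phi(u)=\bigoplus_i\sqrt{\beta_i}\,\bar u^{\otimes i}\otimes u$. A term of Concept 2 equals
$$\phi(\langle w_1,\bar u\rangle)\langle w_2,u\rangle=\Big\langle\bigoplus_ic_i\beta_i^{-1/2}w_1^{\otimes i}\otimes w_2,\ \Phi(u)\Big\rangle.$$
Its norm is therefore at most $\sqrt{2\pi}\sum_i(i+1)|c_i|\le\mathfrak C_{\mathfrak s}(\phi)$. Its gradient has norm at most $\max_{[-1,1]}(|\phi|+|\phi'|)\le\mathfrak C_{\mathfrak s}(\phi)$. Now sum over terms and coordinates.

Under Concept 1, split $\phi(z)=\phi^+(z)+z\phi^-(z)$, where $\phi^+$ collects the constant and odd terms. For unit $x$ we have $\langle w,x\rangle=\langle(\sqrt2w,0),\hat x\rangle/\|\hat x\|$. So on the unit sphere each term agrees with two Concept 2 terms of no greater total complexity. This replacement leaves $\mathcal F$ and $\mathcal H$ unchanged on the data. ∎

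## B Probability Tools

Besides the inequalities of Bernstein and Doob, we use two textbook results (see [13]).

- An $n_1\times n_2$ standard Gaussian matrix has norm $O(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$.
- A set family of VC dimension $\nu$ cuts out at most $(m+1)^\nu$ subsets of $m$ points. On $m$ i.i.d. points, its empirical frequencies are w.h.p. uniformly within $\widetilde O(\sqrt{\nu/m})$ of the probabilities.

Let $\mathbf U_0\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,\sigma_0^2/m)$ entries, independent of $\mathbf A$, and write $D_0(u)=D(\mathbf U_0,u)$. Let $\mathcal U$ be either a fixed set of at most $m$ nonzero vectors, with $\nu=k$, or all of $\mathbb R^n\setminus\{0\}$ (the *uniform case*), with $\nu=k+n$. Assume that $\varepsilon=\nu^2/\sqrt m\le1$. A subscript $S\subseteq[m]$ restricts to the neurons in $S$.

**Proposition B.1.** *W.h.p., the following hold for all $S\subseteq[m]$, $u,u'\in\mathcal U$ and $r\ge0$.*

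1. $\|\mathbf A_S\|^2\lesssim|S|/m+\varepsilon$. *In the uniform case the same holds for $(\mathbf U_0)_S/\sigma_0$.*
2. *At most $(r+\widetilde O(\varepsilon))m$ entries of $\mathbf U_0u$ have magnitude at most $r\sigma_0\|u\|/\sqrt m$.*
3. $\|\mathbf AD_0(u)D_0(u')\mathbf A^\top-P(u,u')I\|\lesssim\varepsilon$.
4. $\|\mathbf AD_0(u)\mathbf U_0u\|\lesssim\varepsilon\sigma_0\|u\|$. *In the uniform case $\|\mathbf AD_0(u)\mathbf U_0\|\lesssim\varepsilon\sigma_0$.*

*Proof.* For (1), take $t=\Theta(\sqrt{|S|}\log m)$ and a union bound over $S$.

The slabs $\{\omega:|\langle\omega,u\rangle|\le r\|u\|\}$ and the wedges defining $P(u,u')$ have VC dimension $\widetilde O(\nu)$. This gives (2), and also $\frac1m\mathrm{tr}\,D_0(u)D_0(u')=P(u,u')\pm\widetilde O(\varepsilon)$.

Now condition on $\mathbf U_0$. There are $m^{O(\nu)}$ pairs of sign patterns. By Bernstein's inequality and a union bound, every entry of $\mathbf AD_0(u)D_0(u')\mathbf A^\top$ is within $\widetilde O(\sqrt{\nu/m})$ of its mean. This gives (3).

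The entries in (4) are centered Gaussians of variance $O(\sigma_0^2/m)$ for unit $u$, and the same union bound applies. ∎

## C Theorem 1 Proof Details

### C.1 Coupling

**Lemma C.1.** *On the event of Proposition B.1, take any sequence $(c_s,u_s)\in\mathbb R^k\times\mathcal U$, and set*
$$\mathbf U_{s+1}=\mathbf U_s+D_s(u_s)\mathbf A^\top c_su_s^\top,\qquad D_s(u)=D(\mathbf U_s,u).$$
*If $\sum_{s<t}\|c_s\|\|u_s\|\le L$, then for all $u\in\mathcal U$:*

*(a)* $\big\|\mathbf A\sigma(\mathbf U_tu)-\sum_{s<t}K(u,u_s)c_s\big\|\lesssim(\varepsilon\sigma_0+L^2/\sigma_0)\|u\|$;

*(b) in the uniform case,* $\|\mathbf AD_t(u)\mathbf U_t\|\lesssim\varepsilon\sigma_0+L$.

*Proof.* Take $\|u\|=1$. Let $S$ be the set where $D_t(u)$ and $D_0(u)$ differ, and let $\mu=|S|/m$. A sign can change only if the entry moves by at least its initial magnitude, so
$$\|(\mathbf U_0u)_S\|\le\|(\mathbf U_t-\mathbf U_0)_S\|\le\|\mathbf A_S\|L.\tag{C.1}$$
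Unless $\mu\lesssim\varepsilon$, part (2) with $r=\mu/4$ shows that half the entries in $S$ have magnitude above $\mu\sigma_0/(4\sqrt m)$. Then (C.1) and part (1) give $\mu^{3/2}\sigma_0\lesssim\mu^{1/2}L$. In either case
$$\mu,\ \|\mathbf A_S\|^2\lesssim\beta:=\varepsilon+L/\sigma_0.$$
The same holds at all earlier times and all inputs in $\mathcal U$. Now decompose
$$\mathbf AD_t(u)\mathbf U_t=\mathbf AD_0(u)\mathbf U_0+\mathbf A(D_t(u)-D_0(u))\mathbf U_0+\sum_{s<t}\mathbf AD_t(u)D_s(u_s)\mathbf A^\top c_su_s^\top.$$
By parts (4) and (1), the three terms have norms $\lesssim\varepsilon\sigma_0$, $\beta\sigma_0$ and $L$. This proves (b).

For (a), apply the decomposition to $u$. The first term is $\lesssim\varepsilon\sigma_0$. The second is at most $\|\mathbf A_S\|^2L\lesssim\beta L$ by (C.1). In the third, replacing both sign patterns by their initial values changes each matrix $\mathbf AD_t(u)D_s(u_s)\mathbf A^\top$ by $\widetilde O(\beta)$. By part (3), the third term is thus within $\widetilde O(\beta L)$ of $\sum_sK(u,u_s)c_s$. Finally, $\beta L\lesssim\varepsilon\sigma_0+L^2/\sigma_0$. ∎

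The bound on the middle term is $\beta L$ in the direction $u$, but $\beta\sigma_0$ in a general direction. This is the distinction missed in [1, Lemma C.1(f)].

### C.2 Optimization

Apply Lemma C.1 to the first block with $\sigma_0=\sigma_w\sqrt m$ and $\mathcal U=\{\hat x_t\}_{t<T}$. This set is independent of the initialization. Apply it to the second block in the uniform case, with $\sigma_0=\sigma_v$.

Write $e_t=r_t+\xi_t$, where $r_t=\mathsf{out}_t(x_t)-\mathcal H(x_t)$ and $\xi_t=\mathcal H(x_t)-y_t$. Let $E$ be the event that Proposition B.1 holds for both blocks and that $\sum_t\|\xi_t\|^2\le400\delta T$. By Markov's inequality, $\Pr[E]\ge0.995-o(1)$. If $\|\xi_t\|=O(\tau_w)$, then $E$ holds w.h.p. by Bernstein's inequality, because $\delta T\ge\Lambda\tau_w^2$.

Put $\eta=\eta_w/\tau_w^2=\eta_v/\tau_v^2$, so that $1\le\eta\delta T\le2$. Below, $o(\cdot)$ is uniform as $m\to\infty$.

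**Lemma C.2.** *On $E$, for every $t\le T$,*
$$\Psi_t+\frac\eta2\sum_{s<t}\big(\|e_s\|^2+\|r_s\|^2\big)\le804.\tag{C.2}$$

*Proof.* We use induction, starting from $\Psi_0\le2$. We also maintain $\|J_s\|\le1$ and $\|\hat z_s\|\le2b+2\|r_s\|$ for $s<t$.

**The blocks follow their shadows.** By Cauchy–Schwarz and the induction hypothesis, Lemma C.1 applies with $L=O(\tau_w^2/\sqrt\delta)$ in the first block and $L=O(\tau_v^2b/\sqrt\delta)$ in the second. Since $m$ is large and (6.1) holds,
$$\|f_t(x_t)-\bar f_t(x_t)\|=o(\sqrt\delta),\qquad\|g_t(z)-\bar g_t(z)\|=o(\sqrt\delta/b)\|\hat z\|\quad\text{for all }z,\tag{C.3}$$
$$\|J_t\|=o(1),\qquad(\|J_t\|+\tau_v)\tau_vb=o(\sqrt\delta).\tag{C.4}$$
The $\sigma_v$ term of (6.1) controls $L^2/\sigma_v$ in (C.3). The bound on $\|J_t\|\tau_vb$ is the only place where vanilla SGD needs $q=3$.

**The first block is close to $\mathcal F$.** Drop the index $t$ and let $\Delta=z-\mathcal F(x)$. Then
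$$r=\Delta+(g-\alpha\mathcal G)(z)+\alpha\big(\mathcal G(z)-\mathcal G(\mathcal F(x))\big).\tag{C.5}$$
By (C.2) and (C.3), the middle term has norm at most $(O(\tau_v)+o(\sqrt\delta/b))(b+\|\Delta\|)$. The last term has norm at most $\tau_v\|\Delta\|$. Hence
$$\|\Delta\|\le2\|r\|+O(\tau_vb)+o(\sqrt\delta),\qquad\|\hat z\|\le2b+2\|r\|.\tag{C.6}$$

**The potential decreases.** By (C.2) and (C.3) we also have $\|\hat z\|=O(\tau_w)$. Expanding the squares in $\Psi$ and using the reproducing property gives
$$\Psi_{t+1}-\Psi_t=-2\eta\big\langle e,\ (I+J)(\bar f-\mathcal F)(x)+(\bar g-\alpha\mathcal G)(z)\big\rangle+O(\eta\eta_w\|e\|^2).$$
By (C.5), the second argument of the inner product equals
$$r+J\Delta-\alpha\big(\mathcal G(z)-\mathcal G(\mathcal F(x))\big)+(I+J)(\bar f-f)(x)+(\bar g-g)(z).$$
By (C.3), (C.4) and (C.6), this is $r+o(\|r\|+\sqrt\delta)$. Since $2\langle e,r\rangle=\|e\|^2+\|r\|^2-\|\xi\|^2$, we get
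$$\Psi_{t+1}-\Psi_t\le-\frac\eta2\big(\|e\|^2+\|r\|^2\big)+\eta\big(\|\xi\|^2+\delta\big).$$
Summing over the steps so far bounds the left side of (C.2) at time $t+1$ by $2+401\eta\delta T\le804$. ∎

### C.3 Proof of Theorem 1

Let $\ell_t(x)=\|\mathsf{out}_t(x)-\mathcal H(x)\|^2$. On $E$, Lemma C.2 gives $\sum_t\ell_t(x_t)=O(\delta T)$. It remains to pass to the population risk.

Let $B$ be a large constant multiple of $\tau_w^2$, and let $Q_t=\min\{\ell_t(x_t)/B,1\}$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{s<t}(\frac12\mathbb E[Q_s\mid\text{past}]-Q_s)$ is a supermartingale. So w.h.p. on $E$,
$$\sum_t\mathbb E_x\min\{\ell_t(x),B\}\le2\sum_t\ell_t(x_t)+\widetilde O(B)=O(\delta T).$$

To remove the truncation, add an independent test input $\hat x$ to the first block's set $\mathcal U$. Whenever Proposition B.1 holds for the enlarged set, (C.2) and (C.3) give $\ell_t(x)\le B$ on $E$. Thus $\Pr[E,\ \ell_t(x)>B]\le e^{-\Omega(\log^2m)}$.

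On $E$ we always have $\ell_t(x)\le\mathsf{poly}(m)(1+\|\mathbf W_0\hat x\|^2)$. This bound has second moment $\mathsf{poly}(m)$, whatever $d$ is. By Cauchy–Schwarz and Markov's inequality, $\sum_t\mathbb E_x(\ell_t(x)-B)_+\le\delta$ w.h.p. on $E$. ∎

## D Theorem 2 Proof Details

Hidden constants may now depend on $\gamma$, $c$ and $C$. *Negligible* means $O(\alpha^{100})$. We repeatedly use
$$\alpha\le\rho^{30},\qquad\alpha^4\le\delta\le\alpha^3\rho^{30},\qquad\rho^n\le\alpha^2,\qquad\rho^{-8}\sqrt\delta\le w\le\alpha\rho^{22}.$$

### D.1 Reduction to the Shadows

Condition on an initialization satisfying the uniform case of Proposition B.1 in both blocks, and on $T$ distinct tags. This discards probability $o(1)$ and leaves the points $a_t$ i.i.d.

For inputs with different tags, $K(\hat x,\hat x')=\kappa(\langle a,a'\rangle)$, where
$$\kappa(z)=(1+z)\Big(\frac14+\frac1{2\pi}\arcsin\frac{1+z}2\Big).$$
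So on inputs with unused tags, $\bar f_t(x)$ equals
$$\varphi_t(a)=-\eta_w\sum_{s<t}e_s(1+J_s)\kappa(\langle a,a_s\rangle).$$
The Taylor coefficients of $\kappa$ are nonnegative and sum to 1. Hence derivatives of $\varphi_t$ of any fixed order are $O(\|\varphi_t\|_\kappa)$ on $\|a\|\le1/2$. Also $\|\varphi_t\|_\kappa\le\|\bar f_t\|_K$, since the two Gram matrices differ by a nonnegative diagonal.

For a random point $a$ with label $y$, define $Z=\varphi_t(a)$, $\bar e=Z+\bar g_t(Z)-y$ and $\mathcal L_t=\frac12\mathbb E\bar e^2$. The RKHS gradients of this loss are
$$\nabla^\varphi_t=\mathbb E\big[\bar e(1+\bar g_t'(Z))\kappa(\langle\cdot,a\rangle)\big],\qquad\nabla^g_t=\mathbb E\big[\bar eK(\cdot,\hat Z)\big].$$
From here on, unmarked norms of functions are RKHS norms.

Suppose that
$$\sum_{s<t}e_s^2\lesssim1/\delta\qquad\text{and}\qquad|z_s|\lesssim1\ \text{ for all }s<t.\tag{D.1}$$
Then Cauchy–Schwarz gives
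$$L_t:=\eta_v\sum_{s<t}|e_s|\lesssim\alpha\sqrt{\eta_vt}\lesssim\alpha^2/\sqrt\delta\le1,\qquad\eta_w\sum_{s<t}|e_s|\lesssim\delta^{-1/2}.$$
This has three consequences.

- By Lemma C.1, $|J_s|\lesssim1$ for $s\le t$, $|f_t-\bar f_t|\le m^{-1/5}$, and $|g_t(z)-\bar g_t(z)|\lesssim m^{-1/100}\|\hat z\|$.
- The third coordinates of the data are at most $\lambda$, so $|\partial_3\varphi_t|\lesssim\lambda\delta^{-1/2}=\rho$.
- We have $K(\hat z,\hat z')=(1+zz')(\pi-|\arctan z-\arctan z'|)/2\pi$. Hence $\bar g_t'$ has supremum and total variation $\widetilde O(L_t)$. Step $s$ gives it a jump of size $\eta_v|e_s|/\pi$ at $z_s$, and elsewhere $|\bar g_t''|\lesssim L_t$.

In particular, on unused tags the true residual differs negligibly from $\bar e$.

Call $t$ *regular* if (D.1) holds, $\|\varphi_t\|\le\rho^{-2/3}$, $\|\bar g_t\|\le\alpha/\rho$ and $\mathcal L_t\le\alpha^2/\rho^2$. Define
$$X_{i,t}=\varphi_t(i\rho,\alpha\rho\mathbb 1_{i=0},0),\qquad h_i=i\rho+\alpha\rho\mathbb 1_{i=0},\qquad\theta_t=\partial_2\varphi_t(0).$$

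**Lemma D.1.** *At a regular time, $dZ/dv=(1+o(1))w$ on every cluster. On the rare cluster, $|Z|+|\bar e|\lesssim\rho(1+\|\varphi_t\|)$. On main cluster $i$, we have $|X_{i,t}-h_i|\lesssim\alpha/\rho$, $Z=X_{i,t}+wv+\widetilde O(\rho\lambda)$, and*
$$\bar e=X_{i,t}-h_i+\bar g_t(X_{i,t}+wv)-\lambda\chi(v)+\widetilde O(\rho\lambda).\tag{D.2}$$

*Proof.* Each main cluster has a point with $|\bar e|\lesssim\sqrt{\mathcal L_t}$, and at that point $|Z-y|\lesssim\alpha/\rho$. So $Q(u)=\varphi_t(u,0,0)-u$ is $\widetilde O(\alpha/\rho)$ at $n+1$ points spaced $\Theta(\rho)$ apart. Lagrange interpolation, with remainder $O(\rho^{n+1}\|\varphi_t\|)$, gives $|Q|+\rho|Q'|\lesssim\alpha/\rho$ on $[-\rho,(n+1)\rho]$.

On main clusters it follows that $|dZ/dv-w|\lesssim w\alpha/\rho^2+\rho\lambda\lesssim\rho\lambda$. On the rare cluster, $\partial_1\varphi_t=1+O(\rho^{1/3})$ and $|Z|\lesssim\alpha/\rho+\rho\|\varphi_t\|$. The claims follow. ∎

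**Lemma D.2** (descent). *At a regular time, up to a negligible error,*
$$\mathbb E[\mathcal L_{t+1}\mid\text{past}]\le\mathcal L_t-\eta_w\|\nabla_t^\varphi\|^2-\eta_v\|\nabla_t^g\|^2+\widetilde O(\delta^2)\Big(1+\rho^8\sqrt{\mathcal L_t/\delta}\Big)\mathcal L_t.$$
*The conditional mean increments of $\varphi_t$ and $\bar g_t$ are negligibly far from $-\eta_w\nabla^\varphi_t$ and $-\eta_v\nabla^g_t$.*

*Proof.* We start with the increments. For $\bar g_t$, use the estimate
$$\|K(\cdot,\hat z)-K(\cdot,\hat z')\|=O(|z-z'|^{1/2})\qquad\text{for }|z|,|z'|\le1.\tag{D.3}$$
For $\varphi_t$, we must replace $J_t=g_t'(z_t)$ by $\bar g_t'(Z)$ under the expectation. The step function $g_t'$ has total variation at most $\|\mathbf A\|\|\mathbf V_t\|\lesssim\sigma_v$, and $Z$ has density $O(1/w)$ on each cluster. So $\mathbb E|g_t'(z_t)-g_t'(Z)|\lesssim\sigma_vm^{-1/5}/w$.

Next, integrate by parts in $v$ on each cluster. The RKHS-valued function $\bar e\,\kappa(\langle\cdot,a\rangle)/(dZ/dv)$ has size and Lipschitz constant bounded by a fixed polynomial in $1/\alpha$. Replacing $g_t'(Z)$ by $\bar g_t'(Z)$ therefore costs $m^{-1/100}\mathsf{poly}(1/\alpha)$. Both errors are negligible for large $C$.

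Now let $\Delta\varphi$ and $\Delta\bar g$ be the increments. The change in $\bar e$ is $\widetilde O(\eta_w|e_t|)$, and we write it as
$$(1+\bar g_t'(Z))\Delta\varphi(a)+\Delta\bar g(Z)+R.$$
The Taylor remainder of $\bar g_t$ over a step of length at most $l$ is at most $l$ times the variation of $\bar g_t'$ on $[Z-l,Z+l]$. Also, $\Delta\bar g$ is $\widetilde O(\eta_v|e_t|)$-Lipschitz. So on each cluster the mean of $|R|$ is $\lesssim\eta_w^2e_t^2(1+L_t/w)$.

By Lemma D.1, the sum over clusters of probability times $\max|\bar e|$ is $\lesssim\sqrt{\mathcal L_t}+\sqrt\delta+wL_t$. To conclude, expand the square in $\mathcal L_{t+1}$, and use $L_t\lesssim1$, $L_t/w\lesssim\rho^8/\sqrt\delta$, and the fact that $\mathbb E[e_t^2\mid\text{past}]$ is negligibly far from $2\mathcal L_t$. ∎

**Lemma D.3** (test functions). *At a regular time, every nonzero Lipschitz function $\psi$ supported in $[-1,1]$ satisfies*
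$$\|\nabla_t^g\|\ge\frac{|\mathbb E[\bar e\,\psi(Z);\text{main}]|}{\sqrt{4\pi}\,\|\psi'\|_{L^2}}-O\big(\sqrt{p\mathcal L_t}\big).$$

*Proof.* The rare cluster contributes $O(\sqrt{p\mathcal L_t})$ by Cauchy–Schwarz. Put $M(z)=\mathbb E[\bar e\,\mathbb 1_{Z\ge z};\text{main}]$. By the definition of $K$, the contribution of the main clusters has squared norm
$$\mathbb E_\omega\big\|\mathbb E[\bar e\hat Z\mathbb 1_{\langle\omega,\hat Z\rangle\ge0};\text{main}]\big\|^2\ge\frac1{4\pi}\int_{-1}^1M^2.$$
Here we kept the last coordinate, restricted to $\omega_1>0$, and used that $-\omega_2/\omega_1$ is Cauchy distributed. Finally, $\mathbb E[\bar e\,\psi(Z);\text{main}]=\int\psi'M$. ∎

### D.2 The Early Phase

**Lemma D.4.** *With probability $1-o(1)$, there is a stopping time $t_1\lesssim1/(\rho\eta_v)$ at which (D.1) holds and*
$$\mathcal L_{t_1}\lesssim\delta/\rho,\qquad\|\varphi_{t_1}\|\lesssim1,\qquad\|\bar g_{t_1}\|\lesssim\alpha,\qquad\theta_{t_1}=o(1).$$

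*Proof.* Apply Lemma C.2 with accuracy $\alpha^{5/2}$, choosing $\tau_w=\widetilde\Theta(1)$ and $\tau_v=\widetilde\Theta(\alpha)$ to match the ratio of the learning rates. Up to a time $T_0$ with $\eta_vT_0=\widetilde\Theta(\alpha^{-1/2})$, it gives (D.1), $\|\varphi_t\|\lesssim1$ and $\|\bar g_t\|\lesssim\alpha$.

Taking expectations in (D.1) gives $\eta_v\sum_{t<T_0}\mathbb E\mathcal L_t\lesssim\alpha^2$. So with probability $1-o(1)$, the first time $t_0$ with $\mathcal L_{t_0}\le\alpha^2$ satisfies $t_0\lesssim1/\eta_v$.

Consider a regular time $t\le T_0$, and let $\mu_i$ be the mean of $\bar e$ on main cluster $i$. By (D.2), the oscillation of $\bar e$ there is $\lesssim\lambda+w\alpha^{3/4}\lesssim\sqrt\delta$. The rare cluster contributes $\widetilde O(p\rho^2)$ to the loss. Hence $\mathcal L_t\lesssim\sum_i\mu_i^2+\delta/\rho$.

Use Lemma D.3 with $\psi$ equal to $\mu_i$ within $\rho/4$ of $i\rho$ and falling linearly to zero at distance $\rho/2$. Since $\|\psi'\|_{L^2}^2=O(\sum_i\mu_i^2/\rho)$, we get $\|\nabla^g_t\|^2\gtrsim\rho\mathcal L_t$ whenever $\mathcal L_t$ exceeds a suitable threshold $\widetilde\Theta(\delta/\rho)$. Let $t_1$ be the first time $t\ge t_0$ at which it does not.

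At regular times in $[t_0,\min\{t_1,T_0\})$, Lemma D.2 gives
$$\mathbb E[\mathcal L_{t+1}\mid\text{past}]\le(1-\beta)\mathcal L_t,\qquad\beta=\widetilde\Theta(\rho\eta_v),$$
because its error coefficient $\widetilde O(\alpha\delta^{3/2})$ is $o(\beta)$. Apply Doob's inequality to the supermartingale $(1-\beta)^{t_0-t}\mathcal L_t$, stopped at $t_1$, at $T_0$, or at the first irregular time. With probability $1-o(1)$ it stays below $\alpha^2\log m$. Then regularity persists and $t_1\lesssim1/(\rho\eta_v)\ll T_0$.

Finally, the second coordinate of $a$ has second moment $O(\alpha^2\rho^2)$. By Cauchy–Schwarz and Markov's inequality, with probability $1-o(1)$,
$$|\theta_{t_1}|\lesssim\eta_w\sum_{s<t_1}|e_s||(a_s)_2|\lesssim\sqrt\delta\cdot\frac{\alpha\rho}{\sqrt{\rho\eta_v}}\lesssim\sqrt\rho.\qquad∎$$

### D.3 Proof of Theorem 2

Let $t_*$ be the first $t\ge t_1$ at which $t=T$ or one of the following fails:

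1. $\sum_{t_1\le s\le t}\mathcal L_s\le2\delta T\log^cm$;
2. $\sum_{t_1\le s<t}e_s^2\le\delta T\log^{c+1}m$;
3. $\|\varphi_t\|\le\rho^{-2/3}$, $\|\bar g_t\|\le\alpha/\rho$ and $\mathcal L_t\le\delta/\rho^2$.

All times in $[t_1,t_*)$ are regular. Each probabilistic estimate below holds with probability $1-o(1)$.

**Little loss remains to be spent.** By condition 1, the error terms of Lemma D.2 sum to $\widetilde O(\delta)$ over this interval. Doob's inequality for nonnegative supermartingales gives
$$\mathcal L_t+\sum_{t_1\le s<t}\big(\eta_w\|\nabla^\varphi_s\|^2+\eta_v\|\nabla^g_s\|^2\big)\lesssim\delta/\rho\qquad\text{for all }t\in[t_1,t_*].\tag{D.4}$$
By Doob's $L^2$ inequality, the martingale parts of $\varphi_t-\varphi_{t_1}$ and $\bar g_t-\bar g_{t_1}$ have norms $\widetilde O(\sqrt\delta)$ and $\widetilde O(\alpha^2\sqrt\delta)$ throughout. By (D.4) and Cauchy–Schwarz, their drifts have norms $\widetilde O(\rho^{-1/2})$ and $\widetilde O(\alpha\rho^{-1/2})$.

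So condition 3 holds at $t_*$. Condition 2 holds there by Markov's inequality.

**The pattern is fitted at few positions.** Call $X\in\mathbb R$ *marked* if
$$\sum_{s<t_*:\ |z_s-X|\le w}\eta_v|e_s|>\frac\lambda{w\log m}.$$
Since $L_{t_*}\lesssim\alpha^2/\sqrt\delta=\rho^{-9}\lambda/w$, the marked points are covered by $\widetilde O(\rho^{-9})$ intervals of length $4w$.

If $X_{i,t}$ is unmarked, then $v\mapsto\bar g_t(X_{i,t}+wv)$ is affine up to $O(\lambda/\log m)+\widetilde O(w^2)=o(\lambda)$. By (D.2), on cluster $i$ the residual $\bar e$ is an affine function of $v$ minus $\lambda\chi(v)$, up to $o(\lambda)$.

Define $\psi$ by $\psi(Z(v))=\chi(v)$ on the image of this cluster, and by zero elsewhere. Then $\|\psi'\|_{L^2}^2=O(1/w)$, and Lemma D.3 gives
$$\|\nabla_t^g\|\gtrsim\lambda\sqrt w=\frac\delta{\alpha\rho^3}.\tag{D.5}$$

**The clusters barely move.** Fix $i$ and put
$$Y_t=h_i-\bar g_{t_1}(h_i)+\eta_v\sum_{t_1\le s<t}\nabla_s^g(h_i).$$
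By (D.2), (D.3) and the martingale bound, every $t\in[t_1,t_*)$ satisfies
$$|X_{i,t}-Y_t|\lesssim w+\sqrt{\delta/\rho}+(\alpha/\rho)^{3/2}\ll\alpha\rho^{11}.$$
Each step of $Y$ has length $O(\eta_v\|\nabla_t^g\|)\ll\alpha\rho^{11}$. The steps taken while $X_{i,t}$ is marked therefore lie in a set of measure $\widetilde O(\rho^{-9}\cdot\alpha\rho^{11})$. By (D.4) and (D.5), the other steps have total length
$$\lesssim\frac{\alpha\rho^3}\delta\sum_t\eta_v\|\nabla^g_t\|^2\lesssim\alpha\rho^2.$$
Together the steps cover the segment from $Y_{t_1}$ to $Y_t$. Hence $|X_{i,t}-X_{i,t_1}|\lesssim\alpha\rho^2$.

**The rare cluster is not learned.** Taking an $n$-th finite difference gives
$$\sum_{i=0}^n(-1)^i\binom niX_{i,t}=\alpha\rho\,\theta_t+O\big((\rho^n+\alpha^2\rho^2)\|\varphi_t\|\big)=\alpha\rho\,(\theta_t+o(1)).$$
Therefore $\theta_t=\theta_{t_1}+o(1)=o(1)$ throughout $[t_1,t_*)$.

Suppose that $t_*=T$. Since $t_1\le T/2$, condition 1 gives a time in $[t_1,T)$ with $\mathcal L_t\lesssim\delta$. At that time some rare point has $|\bar e|\lesssim\sqrt{\delta/p}=\rho^{3/2}$. But Taylor expansion at zero shows that $\bar e=\rho(\theta_t-1+o(1))$ on the whole rare cluster, a contradiction.

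So $t_*<T$, and condition 1 fails at $t_*$. For $t\le t_*$, (D.1) holds and a fresh tag is unused with probability $1-o(1)$. The true risk at time $t$ is thus at least $\mathcal L_t$, up to a negligible error. Summing over $t$ proves the theorem. ∎
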